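# How Wrong Can Two-Way Cluster-Robust Inference Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference based on the two-way cluster-robust (TWCR) standard error can fail when the sample mean is not asymptotically gaussian. This paper determines the exact extent of the failure. Over all two-way clustered triangular arrays satisfying a Lyapunov condition, with no restriction on degeneracy or on the latent factors, the worst-case asymptotic coverage of the nominal 95% interval is 59.6%. We give the worst-case coverage as a one-dimensional integral at every nominal level of 95% or more, and show that it is attained if and only if a single interactive factor accounts for all of the variance in the limit. We also show that a reported TWCR $t$-ratio can be given a valid $p$-value without access to the data: for $|t|\ge3$, the $p$-value $2/\{|t|(|t|-1)\}$ is uniformly asymptotically valid, and its order $t^{-2}$ cannot be improved.

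## 1 Introduction

Data indexed by firms and markets, or by workers and employers, are typically dependent along both indices. The usual response is to report the TWCR standard error of Cameron, Gelbach and Miller (2011) and Thompson (2011), and to compare the $t$-ratio with a gaussian critical value. Menzel (2021) showed that the limit distribution need not be gaussian and cannot be estimated uniformly.

Chiang and Sasaki (2023) ask what this implies for the large empirical literature that has already used these standard errors. They give sufficient conditions for a gaussian limit, notably that the interaction be spread over many latent factors. The reader of a published table, however, cannot check conditions on latent factors. Such a reader needs to know what the reported interval and $t$-ratio guarantee when those conditions are dropped.

We answer this question exactly for the interval. For every critical value $c\ge1.958$, its smallest asymptotic coverage is

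$$
C(c)=P\{X^2Y^2\le c^2(X^2+Y^2-1)\},\qquad X,Y\text{ independent }N(0,1). \tag{1.1}
$$

This is the coverage under the product model $D_{it}=\alpha_i\gamma_t$. The substance of the result is that nothing is worse. The competing designs have infinitely many parameters. They include weak additive effects that load on the interactive factors, which skew the estimator and correlate it with its own standard error.

For the $t$-ratio we give an explicit corrected critical value that is valid over the same class. It has the optimal order in the significance level, but we do not obtain the optimal constant.

Both results rest on one device. In the limit, the estimation error and the variance estimator are jointly infinitely divisible. This lets us split off a centered copy of the leading factor and move all loadings into an independent remainder. We integrate out the leading factor and control the remainder by bounds that do not depend on its dimension.

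**Relation to the Literature:** Gaussian theory under two-way clustering is developed by Davezies, D'Haultfœuille and Guyonvarch (2021), MacKinnon, Nielsen and Webb (2021), Chiang and Sasaki (2023) and Le Minh (2026), among others. The product example and the gaussian-plus-bilinear form of the limit are due to Menzel (2021). Davezies, D'Haultfœuille and Guyonvarch (2025) study drifting non-gaussian sequences and the possible negativity of the variance estimator. Our Lemma 2 is a version of these limit results, included for completeness.

The last two papers, Hounyo and Lin (2026), and Hounyo, Lin, Song and Wang (2026) obtain uniform guarantees by changing the standard error, the critical value or the estimator, in ways that require the original data. We study the procedure already in use. To our knowledge, neither its asymptotic size, in the sense of Andrews and Guggenberger (2010), nor a uniformly valid fixed critical value for it has been established.

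The question parallels that of Lee, McCrary, Moreira and Porter (2022) for the instrumental variable $t$-ratio. Theorem 1 also resembles the extremal result of Bakirov and Székely (2006) for Student's statistic, which likewise identifies a least favorable design over a range of conventional levels.

## 2 What Do TWCR Standard Errors Guarantee?

Table 1 summarizes the implications of Section 3. Because the TWCR variance estimate can be negative, there are two different questions.

The first is how often the procedure delivers an interval that contains the truth. A negative estimate delivers no interval, or a single point if it is truncated at zero. The third column gives the exact worst case. Any other treatment of negative estimates can only raise these numbers.

The second is how often the procedure delivers a positive variance estimate together with a spuriously large $t$-ratio. The last two columns bracket the smallest critical value that keeps this probability below the nominal size.

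| Nominal size | Gaussian critical value | Worst-case coverage (exact) | Corrected critical value: necessary | Corrected critical value: sufficient |
|:-:|:-:|:-:|:-:|:-:|
| 5% | 1.960 | 59.6% | 3.04 | 6.85 |
| 1% | 2.576 | 60.1% | 7.01 | 14.66 |
| 0.1% | 3.291 | 60.3% | 22.34 | 45.23 |

*Table 1: Asymptotic guarantees that require no assumption on degeneracy or on the number of factors.*

## 3 The Main Result

Let $N,T\to\infty$ at arbitrary relative rates, and let

$$
D_{it}=f_{NT}(\alpha_i,\gamma_t,\varepsilon_{it}),\qquad 1\le i\le N,\ 1\le t\le T,
$$

where $(\alpha_i)$, $(\gamma_t)$ and $(\varepsilon_{it})$ are mutually independent i.i.d. families and $f_{NT}$ is Borel measurable. Write $\theta=E[D_{11}]$, $\hat\theta=(NT)^{-1}\sum_{i,t}D_{it}$ and $\hat D_{it}=(D_{it}-\hat\theta)/(NT)$. The TWCR variance estimator is

$$
\hat V=\sum_i\Big(\sum_t\hat D_{it}\Big)^2+\sum_t\Big(\sum_i\hat D_{it}\Big)^2-\sum_{i,t}\hat D_{it}^2 .
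$$

We use the Hoeffding-type decomposition $\hat\theta-\theta=\sum_ia_i+\sum_tb_t+\sum_{i,t}(w_{it}+r_{it})$, where

$$
a_i=\frac{E[D_{it}|\alpha_i]-\theta}{N},\qquad b_t=\frac{E[D_{it}|\gamma_t]-\theta}{T},\qquad r_{it}=\frac{D_{it}-E[D_{it}|\alpha_i,\gamma_t]}{NT},
$$

$$
w_{it}=\frac{E[D_{it}|\alpha_i,\gamma_t]-E[D_{it}|\alpha_i]-E[D_{it}|\gamma_t]+\theta}{NT}.
$$

Put $\zeta_{it}=w_{it}+r_{it}$ and $\sigma_{NT}^2=Var(\hat\theta)=NE[a_1^2]+TE[b_1^2]+NTE[\zeta_{11}^2]$.

**Assumption 1.** $0<\sigma_{NT}<\infty$, and

$$
\ell_{NT}:=\frac{NE[a_1^4]+TE[b_1^4]+NT(N+T)E[\zeta_{11}^4]}{\sigma_{NT}^4}=o(1).
$$

This is a Lyapunov condition of the kind imposed by Chiang and Sasaki (2023), without their Hall-type restriction on the factors. Every fixed non-constant design with four finite moments satisfies it. Some tail condition is unavoidable even for i.i.d. data (Bahadur and Savage, 1956).

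The singular value decomposition of the interaction reads

$$
\sqrt{NT}\,w_{it}/\sigma_{NT}=\sum_{j\ge1}\lambda_{j}\phi_j(\alpha_i)\psi_j(\gamma_t),\qquad \lambda_1\ge\lambda_2\ge\dots>0, \tag{3.1}
$$

where $(\phi_j)$ and $(\psi_j)$ are centered orthonormal systems. These objects depend on $(N,T)$. The sum may be finite, and we set $\lambda_1=0$ if it is empty. The number $\lambda_1^2\in[0,1]$ is the share of $Var(\hat\theta)$ due to the leading factor.

**Theorem 1 (Exact Worst-Case Coverage).** *Suppose that Assumption 1 holds and $c\ge1.958$. Then*

$$
P\{(\hat\theta-\theta)^2\le c^2\hat V\}\ \ge\ C(c)+\frac{1-\lambda_1^2}{1000}+o(1).
$$

*The left side converges to $C(c)$ if and only if $\lambda_1\to1$.*

Passing to polar coordinates in (1.1) gives

$$
C(c)=\frac2\pi\int_0^{\pi/2}\Big\{e^{-1/(1+d(\varphi))}-e^{-1/(1-d(\varphi))}\Big\}\,d\varphi,\qquad d(\varphi)=\sqrt{1-c^{-2}\sin^2\varphi}.
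$$

Thus $C(1.96)\approx0.5955$, and $C(c)$ increases to $e^{-1/2}$ as $c\to\infty$.

**Theorem 2 (Corrected Critical Values).** *Suppose that Assumption 1 holds and $c\ge3$. Then*

$$
\limsup P\big\{\hat V>0,\ |\hat\theta-\theta|>c\hat V^{1/2}\big\}\le\frac{2}{c(c-1)}.
$$

**Example 1.** Let $D_{it}=\alpha_i\gamma_t+\varepsilon_{it}$ with standard normal components, as in Menzel (2021). By Lemma 2 in the appendix, the probability in Theorem 2 converges to $P\{|XY+Z|>c\sqrt{X^2+Y^2}\}$, where $Z$ is a third independent standard normal. Given $(X,Y)$, removing the shift $XY$ lowers this probability. The limit is therefore at least

$$
P\big\{|Z|>c\sqrt{X^2+Y^2}\big\}=1-\frac{c}{\sqrt{1+c^2}}\sim\frac1{2c^2}.
$$

Hence the order in Theorem 2 is sharp. At $c=1.96$ the lower bound is 10.9%. In particular, a non-degenerate idiosyncratic component does not by itself validate TWCR inference, contrary to the corresponding entry of the informal Table 1 in Chiang and Sasaki (2023). ∎

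The theorems hold along arbitrary sequences of designs, so they hold uniformly.

**Corollary 1.** *Let $\mathcal P_{NT}$ be the set of all designs with $\ell_{NT}\le\bar\ell_{NT}$, where $9(N^{-1}+T^{-1})\le\bar\ell_{NT}=o(1)$. For $c\ge1.958$,*

$$
\lim\ \inf_{P\in\mathcal P_{NT}}P\{(\hat\theta-\theta)^2\le c^2\hat V\}=C(c).
$$

*For $c\ge3$,*

$$
1-\frac c{\sqrt{1+c^2}}\le\limsup\sup_{P\in\mathcal P_{NT}}P\big\{\hat V>0,\ |\hat\theta-\theta|>c\hat V^{1/2}\big\}\le\frac2{c(c-1)}.
$$

The lower bound on $\bar\ell_{NT}$ only ensures that $\mathcal P_{NT}$ contains the standard normal product model and Example 1.

**Remark 1.** Letting $c\to\infty$ in Theorem 1 gives the sharp bound $\limsup P(\hat V<0)\le1-e^{-1/2}\approx0.393$. Most of the non-coverage in the least favorable design is thus due to negative estimates. Example 1 shows that size distortion remains when they are absent. ∎

## 4 Discussions

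A researcher who is willing to assume non-degeneracy, or many factors of comparable weight, can use gaussian critical values. A researcher who has the data can use one of the uniformly valid procedures cited in the introduction. Our results apply to a reader who has neither. The worst case for the interval is then known exactly, and a $t$-ratio above 6.85 in absolute value is significant at the asymptotic 5% level whatever the factor structure. A $t$-ratio of 3 carries no such guarantee.

Three limitations remain. The two bounds on the rejection probability in Corollary 1 differ by a factor tending to four as $c\to\infty$, and we have not closed this gap. Theorem 1 does not cover 90% intervals. Finally, the results concern means, and they extend to another estimator when its error and its TWCR variance estimate are asymptotically equivalent to those of the mean of its influence function.

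## Appendix

## A Auxiliary Results

Let $Z,X_j,Y_j$ be independent standard normals. We call $(S,V)$ a *limit pair* if

$$
\begin{aligned}
S&=\sigma Z+\sum_j(\mu_jX_j+\nu_jY_j+\lambda_jX_jY_j),\\
V&=\sigma^2+\sum_j\{(\mu_j+\lambda_jY_j)^2+(\nu_j+\lambda_jX_j)^2-\lambda_j^2\},
\end{aligned}\tag{A.1}
$$

where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sigma^2+\sum_j(\mu_j^2+\nu_j^2+\lambda_j^2)=1$.

Throughout, $u\sim\chi^2_2$ and $s=\sin\varphi$ are independent, with $\varphi$ uniform on $[0,2\pi]$. Thus $P(u>x)=e^{-x/2}$, and $(XY,X^2+Y^2)$ has the law of $(su/2,u)$. For $0\le\kappa<1$,

$$
E\frac1{1-\kappa s^2}=\frac1{\sqrt{1-\kappa}},\qquad E\frac1{(1-\kappa s^2)^2}=\frac{1-\kappa/2}{(1-\kappa)^{3/2}}. \tag{A.2}
$$

**Lemma 1 (Splitting Off the Leading Factor).** *For a limit pair with $\lambda_1>0$,*

$$
(S/\lambda_1,\ V/\lambda_1^2)\overset d=(su/2+S',\ u-1+V').
$$

*Here $(S',V')$ is independent of $(s,u)$ and is an $L^2$-convergent sum of independent terms of three types:*

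1. *gaussian terms $(\tau Z,\tau^2)$;*
2. *factor terms $(\lambda XY,\ \lambda^2(X^2+Y^2-1))$ with $0<\lambda\le1$;*
3. *jump terms $(h(K-A),\ 2h^2K)$ with $0<|h|\le1$, where $K$ is the sum of a Poisson$(A)$ number of independent standard exponential variables.*

*Moreover, $E[S']=0$ and $v:=E[S'^2]=E[V']=\lambda_1^{-2}-1$. For $0\le\beta\le2/3$,*

$$
E[(V'-\beta S'^2)^2]\le(1-2\beta+3\beta^2)v^2+(4-8\beta+6\beta^2)v. \tag{A.3}
$$

*Proof.* Rescale by $\lambda_1$ and rotate $(X_j,Y_j)$ by 45 degrees. The $j$th summand of (A.1) becomes $(0,-\lambda_j^2)$ plus two independent vectors of the form

$$
\big(gU+hU^2/2,\ (g+hU)^2\big)=\big(h\{(U+g/h)^2/2-A\},\ h^2(U+g/h)^2\big),
$$

with $U\sim N(0,1)$, $h=\pm\lambda_j$, $g=(\mu_j\pm\nu_j)/\sqrt2$ and $A=g^2/(2h^2)$. By the Poisson mixture representation of the noncentral chi-square law (see Siegel, 1979), $(U+g/h)^2$ has the law of $U^2+2K$ with $K$ independent of $U$. Each summand is therefore distributed as one factor term plus two jump terms. Remove the factor term with $j=1$.

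For every type of term, the variance of the first coordinate equals the mean of the second. This common value is $\tau^2$, $\lambda^2$ or $g^2$. Put $m=\sum g^2h^2$ over the jump terms and $n=\sum\lambda^4$ over the remaining factor terms, so that $m+n\le v$. The joint cumulant of order $(i,j)$ of a jump term is $Ah^i(2h^2)^j(i+j)!$ for $i+j\ge2$. Adding cumulants gives

$$
E[V'^2]=v^2+4m+4n,\qquad E[S'^2V']=v^2+6m+4n,\qquad E[S'^4]=3v^2+12m+6n.
$$

The left side of (A.3) thus equals

$$
(1-2\beta+3\beta^2)v^2+(4-12\beta+12\beta^2)m+(4-8\beta+6\beta^2)n.
$$

For $0\le\beta\le2/3$, the coefficient of $n$ is positive and at least that of $m$. ∎

**Lemma 2 (Reduction to Limit Pairs).** *Under Assumption 1 there are limit pairs $(S_{NT},V_{NT})$, with the $\lambda_j$ of (3.1), such that*

$$
P\big\{\big((\hat\theta-\theta)/\sigma_{NT},\ \hat V/\sigma_{NT}^2\big)\in B\big\}-P\{(S_{NT},V_{NT})\in B\}\to0
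$$

*for $B=\{(x,y):x^2\le c^2y\}$ and for $B=\{(x,y):0<c^2y<x^2\}$, for every $c>0$.*

*Proof.* Normalize $\theta=0$ and $\sigma_{NT}=1$. Define

$$
\mu_j=\sqrt NE[a_1\phi_j(\alpha_1)],\qquad \nu_j=\sqrt TE[b_1\psi_j(\gamma_1)],\qquad L=\sum_j\lambda_j^2,\qquad \varrho=NTE[r_{11}^2],
$$

and $\sigma^2=1-L-\|\mu\|^2-\|\nu\|^2$. Define random elements $\xi,\xi'$ of $\ell^2$ by

$$
\xi_j=\lambda_jN^{-1/2}\sum_i\phi_j(\alpha_i),\qquad \xi'_j=\lambda_jT^{-1/2}\sum_t\psi_j(\gamma_t).
$$

Note that $E[w_{11}^4]+E[r_{11}^4]\lesssim E[\zeta_{11}^4]$.

**Step 1: the variance estimator.** Let $R_i=a_i+\sum_t\zeta_{it}$, with average $\bar R$. Then $\sum_t\hat D_{it}=R_i-\bar R$ and $E[N\bar R^2]\le1/N$. Conditioning on $\alpha_1$ gives

$$
NE[R_1^4]\lesssim NE[a_1^4]+NT^2E[\zeta_{11}^4]\to0.
$$

The $R_i$ are i.i.d. given $\gamma=(\gamma_t)$, so

$$
\sum_iR_i^2=NE[R_1^2|\gamma]+o_p(1)=NE[a_1^2]-\|\mu\|^2+\|\mu+\xi'\|^2+N\sum_tE[r_{1t}^2|\gamma_t]+o_p(1).
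$$

The last sum has mean $\varrho$ and variance at most $N^2TE[r_{11}^4]\to0$. The column term is symmetric.

Next, $\hat D_{it}=\zeta_{it}+a_i/T+b_t/N-\hat\theta/(NT)$, and the last three terms have $o_p(1)$ sums of squares. Since $Var(\sum\zeta_{it}^2)\le NT(N+T)E[\zeta_{11}^4]$, we get $\sum\hat D_{it}^2=L+\varrho+o_p(1)$. Altogether,

$$
\hat V=\sigma^2+\|\mu+\xi'\|^2+\|\nu+\xi\|^2-L+o_p(1). \tag{A.4}
$$

**Step 2: gaussian replacement.** Given all $\alpha_i$ and $\gamma_t$, the $r_{it}$ are independent and centered. Their conditional variances sum to $\varrho+o_p(1)$, by the variance bound just used, and $NTE[r_{11}^4]\to0$. By Lyapunov's theorem we may replace $\sum r_{it}$ with an independent $N(0,\varrho)$ variable.

Now condition on $\gamma$ and consider the centered i.i.d. elements

$$
W_i=\Big(a_i+\sum_tw_{it},\ \big(N^{-1/2}\lambda_j\phi_j(\alpha_i)\big)_j\Big)\in\mathbb R\oplus\ell^2 .
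$$

The squared norm of the second coordinate is $TE[w_{i1}^2|\alpha_i]$. Hence $NE\|W_1\|^2\le2$ and $NE\|W_1\|^4\to0$, so that $NE\|W_1\|^3\to0$.

Apply a smooth compactly supported test function to $\hat\theta$ and the main term of (A.4). Multiply it by a smooth cutoff in $\|\xi\|^2$ that equals one on $[0,M]$. This changes expectations by at most $O(1/M)$ and gives a function of $\sum_iW_i$ with uniformly bounded third derivatives. Lindeberg's replacement argument therefore allows us to replace $\sum_iW_i$ with the gaussian element that has the same conditional covariance:

$$
\Big(\sum_j(\mu_j+\xi_j')X_j+(NE[a_1^2]-\|\mu\|^2)^{1/2}X_0,\ (\lambda_jX_j)_j\Big).
$$

Condition on the $X_j$ and repeat the argument for

$$
\Big(b_t+T^{-1/2}\sum_j\lambda_jX_j\psi_j(\gamma_t),\ \big(T^{-1/2}\lambda_j\psi_j(\gamma_t)\big)_j\Big).
$$

These elements satisfy the corresponding moment bounds, because $E(\sum_jy_jX_j)^4=3\|y\|^4$. The result is the pair (A.1).

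**Step 3: boundaries.** Both sequences of pairs are tight. Pass to a subsequence along which they converge, necessarily to the same law, and along which $\lambda_1$ converges.

If $\lambda_1\to0$, the limit is $(Z,1)$. Indeed, by the representation in Lemma 1, $Var(V_{NT})\le4\lambda_1^2$ and the $k$th cumulant of $S_{NT}$ is $O(\lambda_1^{k-2})$ for $k\ge3$. If $\lambda_1\to\lambda>0$, the limit is $(\lambda su/2,\lambda^2(u-1))$ plus an independent vector. In either case the curves $x^2=c^2y$ and $y=0$ have probability zero, in the second case because $u$ has a density. The portmanteau theorem completes the proof. ∎

For $\eta>0$ and real $a,x$, define

$$
F_\eta(a,x)=P\{(1-a)u-\eta u^2<x\},\qquad G_\eta(x)=F_\eta(0,x).
$$

For $0\le x<1/(4\eta)$, put $d_x=\sqrt{1-4\eta x}$ and $\rho=d_x/(2\eta)$. Then

$$
1-G_\eta(x)=e^{-(1-d_x)/(4\eta)}(1-e^{-\rho}),\qquad G_\eta'(x)=\frac{e^{-1/(4\eta)}}{2\eta}\,\frac{\cosh(\rho/2)}{\rho}. \tag{A.5}
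$$

Since $\cosh(\rho/2)/\rho$ increases on $[3,\infty)$, the function $G_\eta$ is concave on the interval of $x\ge0$ for which $\rho\ge3$.

The next lemma gives a quadratic majorant that is exact at $(a,x)=(0,1)$, the point corresponding to the product model.

**Lemma 3 (Tangent Majorant).** *Let $0<4\eta\le0.261$, $k=9/(4-36\eta)$, $p_0=G_\eta(1)$ and $p_1=G_\eta'(1)$. Then $0.303\le p_1\le0.341$. Whenever $z\ge x+ka^2$,*

$$
\frac{F_\eta(a,x)+F_\eta(-a,x)}2\le\Psi(z):=p_0+p_1\Big\{(z-1)+\frac{(z-1)^2}{4.72}\Big\}. \tag{A.6}
$$

*Proof.* Write $\bar F$ for the left side of (A.6), $G=G_\eta$, and $d=d_1\in[0.8596,1)$. By (A.5), $G$ is concave on $[0,3]$, and

$$
p_0=1-e^{-1/(1+d)}+e^{-1/(1-d)},\qquad p_1=\frac{e^{-1/(1+d)}+e^{-1/(1-d)}}{2d}.
$$

Both $e^{-1/(1+d)}/d$ and $e^{-1/(1+d)}(1+0.59/d)$ decrease in $d$ on this range, and $e^{-1/(1-d)}<0.00081$. Evaluation at the endpoints gives the bounds on $p_1$, as well as $p_0-1.18p_1\ge0.014$. Because

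$$
\Psi(z)=p_0-1.18p_1+p_1(z+1.36)^2/4.72,
$$

we have $\Psi\ge0.014$ everywhere, $\Psi(0)>0.13$ and $\Psi(3)>1$, and $\Psi$ increases on $[0,\infty)$.

It therefore suffices to take $z=x+ka^2$ and show that $\bar F\le0.014$ if $z\le0$ and $\bar F\le\Psi(z)$ if $z>0$. Assume $a\ge0$, and set $z_1=9/4-2.7\eta$. Note that $4\eta+1/k=4/9$.

**Case 1: $z\le z_1$ and $x\le0$.** Completing the square gives

$$
(1\mp a)u-\eta u^2+ka^2\ge u-u^2/9.
$$

The concave function $(1\mp a)u-\eta u^2$ is therefore at least $x$ at $u_*=4.5+3\sqrt{9/4-z}$, as well as at $u=0$. Hence $\bar F\le e^{-u_*/2}$. This is below $0.012$ if $z\le0$, and below $0.11$ otherwise.

**Case 2: $z\le z_1$ and $x>0$.** Hold $z$ fixed and let $a$ range over $\mathbb R$. The roots of $(1-a)u-\eta u^2=z-ka^2$ are $m(a)\pm\rho(a)$, where, for a constant $a_*$,

$$
m(a)=\frac{1-a}{2\eta},\qquad \rho(a)^2=Q(a-a_*)^2+\rho_0^2,\qquad Q=\frac1{4\eta^2}+\frac k\eta,\qquad \rho_0^2=\frac{9/4-z}{\eta}\ge2.7.
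$$

We have $|m'|,|\rho'|\le\sqrt Q$ and $\rho''=Q\rho_0^2/\rho^3$. Let $I(a)=e^{-(m-\rho)/2}-e^{-(m+\rho)/2}$. Differentiating twice and dropping nonnegative terms gives

$$
I''(a)\ge Qe^{-(m-\rho)/2}\Big(\frac{\rho_0^2}{2\rho^3}-e^{-\rho}\Big)\ge0,
$$

because $\rho^3e^{-\rho}\le27e^{-3}<1.35$.

At the given $a$ we have $ka^2<z<k$, so $a<1$. Both roots are then positive at $a$ and at $-a$. Consequently,

$$
\bar F=1-\frac{I(a)+I(-a)}2\le1-I(0)=G(z)\le p_0+p_1(z-1)\le\Psi(z).
$$

**Case 3: $z>z_1$.** Since $F_\eta(-a,x)\le G(z)$, it suffices to show $1+G(z)\le2\Psi(z)$. This is immediate for $z\ge3$. On $[1,3]$, the function $2\Psi-G$ increases, because $G'\le p_1\le\Psi'$.

It is thus enough to check the point $z_2=1+1.24d$. This point is below $z_1$, since

$$
(1.25-2.7\eta)^2-1.24^2(1-4\eta)=0.0249-0.5996\eta+7.29\eta^2>0 .
$$

We have $d_{z_2}/d=(1-4.96\eta/d)^{1/2}\ge0.789$ and $d_{z_2}/(2\eta)\ge5.19$. By (A.5),

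$$
1-G(z_2)\ge(1-p_0)\,e^{-1.24/1.789}(1-e^{-5.19})\ge0.49(1-p_0).
$$

On the other hand, $p_1\ge(1-p_0)/(2d)$ implies

$$
2\{1-\Psi(z_2)\}\le(1-p_0)\big(0.76-1.24^2d/4.72\big)\le0.481(1-p_0).
$$

The last two displays give the required inequality. ∎

## B Proof of Theorem 1

By Lemma 2, it suffices to consider a limit pair. If $\lambda_1=0$, its coverage is $P(|Z|\le c)>0.94$. Otherwise use Lemma 1, and write $\delta=c^{-2}\le\delta_0:=0.261$. The coverage is

$$
\Pi=P\{\delta(su/2+S')^2\le u-1+V'\}.
$$

Since $1-\lambda_1^2=v/(1+v)$, the inequality in the theorem follows from

$$
\Pi\ge C(c)+0.001\min(v,1). \tag{B.1}
$$

**Verifying (B.1) for $v\le1.2$.** Given $(s,S',V')$, the probability of non-coverage is $F_\eta(a,x)$ with

$$
\eta=\delta s^2/4,\qquad a=\delta sS',\qquad x=1-V'+\delta S'^2 .
$$

With $k$ as in Lemma 3,

$$
x+ka^2=1-V'+\frac{\delta S'^2}{1-\frac94\delta s^2}\le1-W,
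$$

where $W=V'-\beta S'^2$ and $\beta=\delta_0/(1-\frac94\delta_0s^2)<2/3$.

The sign of $s$ is symmetric and independent of $(|s|,S',V')$. Also, $E[p_0]=1-C(c)$ by (1.1). Lemma 3 therefore yields

$$
1-\Pi\le1-C(c)+\frac1{4.72}E\big[p_1(W^2-4.72W)\big].
$$

By (A.3) and $v\le1.2$, we have $E[W^2-4.72W\,|\,s]\le v\,g(\beta)$, where

$$
g(\beta)=0.48-5.68\beta+9.6\beta^2\ge-0.37 .
$$

From (A.2), $E[\beta]\ge0.4062$ and $E[\beta^2]\le0.1815$, so $E[g(\beta)]\le-0.08$. Hence

$$
E[p_1g(\beta)]\le0.341\,E[g(\beta)+0.37]-0.303\times0.37\le-0.013 .
$$

This gives $\Pi\ge C(c)+0.0027v$.

**Verifying (B.1) for $v\ge1.2$.** Since $C(c)\le e^{-1/2}<0.6066$, it suffices to show $\Pi\ge0.6077$. Now set $\beta=\delta_0/(1-\frac32\delta_0s^2)<2/3$. The Cauchy–Schwarz inequality gives

$$
\delta(su/2+S')^2\le\beta(S'+3s/4)^2+(u-3/2)^2/6 .
$$

Coverage therefore occurs whenever $(u-4.5)^2\le6W$, where now

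$$
W=2+V'-\beta(S'+3s/4)^2 .
$$

As $W$ is independent of $u$, we have $\Pi\ge E[H(W)]$ with $H(y)=P\{(u-4.5)^2\le6y\}$. We claim that

$$
H(y)\ge0.993\,(2y/y_0-y^2/y_0^2)\qquad\text{for all }y\in\mathbb R,\ y_0\ge6. \tag{B.2}
$$

Only $y\ge0$ matters. Since $H$ is nondecreasing, it suffices to take $y_0=6$.

For $y\le27/8$, put $\rho=\sqrt{3y/2}$, so that $H(y)=2e^{-9/4}\sinh\rho$ and $y/3-y^2/36=2\rho^2/9-\rho^4/81$. It is enough that

$$
0.21(1+\rho^2/6+\rho^4/120)-2\rho/9+\rho^3/81>0\qquad(\rho\ge0).
$$

The left side has second derivative at least $0.07$. At $\rho=1.5$ it exceeds $0.005$, and its derivative is below $0.011$ in absolute value. It is therefore positive.

For $y\ge27/8$ we have $H(y)=1-\exp(-9/4-\sqrt{3y/2})$. On $[27/8,5]$ this exceeds $0.988$, while $y/3-y^2/36\le35/36$. For $y\ge5$ it exceeds $0.993$. This proves (B.2).

By (A.2) and the identity $\frac32\delta_0\beta s^2=\beta-\delta_0$, we have, to within $10^{-5}$,

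$$
E[\beta]=0.33459,\quad E[\beta^2]=0.11542,\quad E[\beta s^2]=0.18796,\quad E[\beta^2s^2]=0.07176,\quad E[\beta^2s^4]=0.05797 .
$$

Write $W=b+(V'-\beta S'^2)-\frac32\beta sS'$ with $b=2-\frac9{16}\beta s^2$. Terms that are odd in $s$ have mean zero. Using (A.3),

$$
E[W]\ge m_1:=1.894+0.665v,
$$

$$
\begin{aligned}
E[W^2]&\le E[b^2]+vE\big[2b(1-\beta)+4-8\beta+6\beta^2+\tfrac94\beta^2s^2\big]+v^2E[1-2\beta+3\beta^2]\\
&\le m_2:=3.596+4.709v+0.678v^2 .
\end{aligned}
$$

For $1.2\le v\le3$, take $y_0=6$. Then $2m_1/y_0-m_2/y_0^2$ equals

$$
(19.132+3.271v-0.678v^2)/36 .
$$

This is concave in $v$ and exceeds $0.612$ at both endpoints.

For $v\ge3$, take $y_0=m_2/m_1$, which is at least $6$. The same expression then equals $m_1^2/m_2$. It exceeds $0.612$ because

$$
m_1^2-0.612m_2\ge1.386-0.363v+0.027v^2>0 .
$$

In both ranges, (B.2) gives $\Pi\ge0.993\times0.612>0.6077$. This verifies (B.1).

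Finally, the inequality just proved shows that convergence of the coverage to $C(c)$ forces $\lambda_1\to1$. Conversely, if $\lambda_1\to1$, then $v\to0$ and $(S',V')\to0$ in $L^2$ by Lemma 1, so that $\Pi\to C(c)$. ∎

## C Proof of Theorem 2

By Lemma 2, it suffices to bound $R=P(0<c^2V<S^2)$ for a limit pair. Chebyshev's inequality covers the case $\lambda_1=0$. Otherwise use the representation in Lemma 1.

**Step 1: integrating out the leading factor.** Condition on $(s,S',V')$ and let $u_0=(1-V')_+$. The event $V>0$ is, up to a null set, the event $u>u_0$, which has probability $e^{-u_0/2}$. Given this event, $\tilde u=u-u_0$ is again $\chi_2^2$, and $u-1+V'=\tilde u+(V'-1)_+$.

Put $\beta=1/(c^2-cs^2)$ and $W=\beta(S'+su_0/2)^2$. By the Cauchy–Schwarz inequality,

$$
c^{-2}(S'+su/2)^2\le W+\tilde u^2/(4c).
$$

Hence

$$
R\le E\big[e^{-u_0/2}\,G_{1/(4c)}\big(W-(V'-1)_+\big)\big].
$$

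For $c\ge3$, (A.5) shows that $G_{1/(4c)}$ is concave on $[0,2]$, with value $e^{-2c}$ and slope $(1+e^{-2c})/2$ at zero. Thus $G_{1/(4c)}(x)\le2e^{-2c}+\min(x_+/2,1)$ for all $x$. Moreover,

$$
\min\Big\{\frac{(W-(V'-1)_+)_+}{2},\,1\Big\}\le\frac{W}{\max(2,1+V')} .
$$

The cross term in $W$ vanishes on averaging over $s$. Using $u_0^2e^{-u_0/2}/8\le0.112\,e^{-V'/2}$, we obtain

$$
R\le2e^{-2c}+E[\beta]\,J,\qquad J=E\Big[\frac{S'^2}{\max(2,1+V')}\Big]+0.112\,E[e^{-V'/2}]. \tag{C.1}
$$

**Step 2: showing that $J\le2$.** For every real $y$,

$$
\frac1{\max(2,1+y)}\le\int_0^{1/2}e^{-\omega(1+y)}d\omega+\frac12e^{-(1+y)/2}. \tag{C.2}
$$

This follows by direct integration for $y\ge1$ and by monotonicity for $y<1$.

For $0\le\omega\le1/2$, write $E[e^{-\omega V'}]=e^{-z(\omega)}$, and let $E_\omega$ denote expectation under the density $e^{z(\omega)-\omega V'}$. The terms in Lemma 1 remain independent under this law. Their contributions are listed below, with $g^2=2Ah^2$, and with $q=(1+2\omega\lambda^2)^{-1}$ for a factor term and $q=(1+2\omega h^2)^{-1}$ for a jump term.

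| Term | $z$ | $dz/d\omega$ | $E_\omega[S']$ | $Var_\omega(S')$ |
|---|---|---|---|---|
| gaussian | $\omega\tau^2$ | $\tau^2$ | $0$ | $\tau^2$ |
| factor | $\log(1+2\omega\lambda^2)-\omega\lambda^2$ | $\lambda^2(2q-1)$ | $0$ | $\lambda^2q^2$ |
| jump | $\omega g^2q$ | $g^2q^2$ | $-\omega g^2q\,h(1+q)$ | $g^2q^3$ |

All contributions to $z$ are nonnegative. Let $z_F$ and $z_J$ be their totals over the factor terms and the jump terms.

For a factor term, put $x=2\omega\lambda^2\le1$. Its variance contribution exceeds its contribution to $z'$ by

$$
\lambda^2(1-q)^2\le x/4\le1.3\{\log(1+x)-x/2\}.
$$

For a jump term, $|h|(1+q)$ increases in $|h|$, so it is at most $M(\omega):=1+(1+2\omega)^{-1}$. Therefore

$$
E_\omega[S'^2]\le z'+1.3z_F+M^2z_J^2\le z'+\max(1.3z,\,M^2z^2).
$$

Since $M\ge3/2$, we have $e^{-z}\max(1.3z,M^2z^2)\le4e^{-2}M^2$. The function $e^{-\omega}M(\omega)^2$ is convex, and the trapezoidal rule with four panels bounds its integral over $[0,1/2]$ by $1.176$. Writing $z_*=z(1/2)$, we conclude that

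$$
\int_0^{1/2}e^{-\omega}E[S'^2e^{-\omega V'}]\,d\omega\le1-e^{-1/2-z_*}+0.637 . \tag{C.3}
$$

Now fix $\omega=1/2$, and let $z_i$ be the contribution of term $i$ to $z_*$. A gaussian or factor term has tilted variance at most $2z_i$, because $x/(1+x)^2\le2\log(1+x)-x$ on $[0,1]$. A jump term has tilted variance $2q^2z_i$, where $q\in[1/2,1]$ and $h^2=(1-q)/q$. By the Cauchy–Schwarz inequality,

$$
(E_{1/2}[S'])^2\le\bar z\sum_{\text{jump terms}}z_i\frac{(1-q_i)(1+q_i)^2}{q_i},\qquad \bar z=\max(z_*,1).
$$

The function $q\mapsto\bar z(1-q)(1+q)^2/q+2q^2$ decreases on $[1/2,1]$. Its value at $q=1/2$ is $2.25\bar z+0.5>2$. Hence

$$
E_{1/2}[S'^2]\le z_*(2.25\bar z+0.5).
$$

Combining this with (C.2) and (C.3) gives

$$
J\le1.637+\tfrac12e^{-1/2}\,e^{-z_*}\{z_*(2.25\bar z+0.5)-1.63\}.
$$

The quantity $e^{-z_*}\{z_*(2.25\bar z+0.5)-1.63\}$ is at most $1.12$ for $z_*\le1$. For $z_*\ge1$, it is maximized at the positive root $z_*\approx2.207$ of $2.25z^2-4z-2.13=0$, where it is below $1.15$. Thus $J<1.99$.

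**Step 3: conclusion.** By (A.2), $E[\beta]=1/\{c\sqrt{c(c-1)}\}$. Moreover, for $c\ge3$,

$$
\frac2{c(c-1)}-\frac2{c\sqrt{c(c-1)}}\ge\frac1{c^2(c-1)}\ge2e^{-2c}.
$$

Substitution in (C.1) gives $R\le2/\{c(c-1)\}$. ∎
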